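\documentclass[final,3p,times]{elsarticle}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}

\begin{document}
\begin{frontmatter}
\title{Search for a Moving Target on Large High-Dimensional Grids:\\
The Exact Growth Rate of the Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A hidden target moves along at most one edge of a graph per round, and
in each round a searcher learns whether it lies in a chosen set of
vertices. The optimal accuracy is the least number of possible positions
that an adaptive searcher can guarantee when stopping. On every
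two-dimensional rectangular grid it is known to be at most eight. We
determine the exponential rate at which it grows with the dimension. On
a Cartesian product of $d$ paths and cycles, the optimal accuracy is
$(3\cdot2^{4/3}+o(1))^d$ when $d$ and the shortest side length both tend
to infinity. If every side has length at least $d^2$, the error in the
logarithm is $O(\sqrt d\ln^2d)$. Large rectangular grids, cylinders and
tori thus have the same growth rate, although a rectangular grid has
corners in which candidate sets expand much more slowly. The strategy
covers balls by smaller balls of varying radii. The lower bound follows
from a weighted isoperimetric inequality. We also determine the growth
rate for every fixed integer speed of the target, and for unit speed on
the hypercube.
\end{abstract}
\end{frontmatter}

\section{Introduction}

In classical combinatorial search, each subset query can halve the set
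of possible positions of a hidden object \cite{Katona1973,Aigner1988}.
If the object moves, this set grows again between queries, and the
search may stall before the object is found. Search for moving objects
goes back to Koopman \cite{Koopman1946}. Aydinian, Cicalese, Deppe, and
V.~Lebedev \cite{AydinianEtAl2018} formulated a combinatorial version on
graphs and studied it on paths, cycles, and trees. A.~Lebedev and Deppe
\cite{LebedevDeppe} treated faster targets on paths and cycles.

The closest earlier work is that of A.~Lebedev, V.~Lebedev, and Deppe
\cite{LLD}. They proved that on every grid $P_M\square P_N$ the target
can be confined to at most eight positions. Their strategy terminates
because a target that avoids it is driven towards the boundary. The
boundary also helps in one dimension, where long paths admit better
accuracy than long cycles \cite{AydinianEtAl2018,LebedevDeppe}.

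We ask what replaces the number eight in dimension $d$, and how much the
boundary is worth when $d$ is large. To our knowledge, neither question
has been studied. A constant gain in each coordinate would make
rectangular grids exponentially easier to search than tori. The usual
lower-bound argument leaves room for such a gain. It answers each query
with the larger part, and it needs all sets of a given size to double in
one move. But in $\{0,\ldots,n-1\}^d$ with $n\geq d+2$, the
$\binom{2d}{d}<4^d$ vertices of coordinate sum at most $d$ have a closed
neighborhood of size $\binom{2d+1}{d}<2\binom{2d}{d}$.

Our main result shows that the true growth rate is larger than $4$ and
does not depend on the presence of a boundary. Let $G$ be a Cartesian
product of $d$ paths and cycles, each with at least $n$ vertices. Its
optimal accuracy for a target of unit speed satisfies
\[
 \boxed{s_1^*(G)^{1/d}\longrightarrow 3\cdot2^{4/3}=7.5595\ldots}
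 \qquad(\min\{d,n\}\to\infty).
\]
For a target of fixed integer speed $k$, the limit is
\begin{equation}\label{eq:gamma}
 \gamma_k=\coth\Bigl(\frac m2\Bigr)\exp\Bigl(\frac{m}{\sinh m}\Bigr),
 \qquad m=\frac{\ln2}{k}.
\end{equation}
More precisely, for $d\geq2$ and $n\geq d^2$ we prove
\[
 \gamma_k^{\,d}\,e^{-O(\sqrt d\ln^2d)}\leq s_k^*(G)
 \leq\gamma_k^{\,d}\,e^{O(\sqrt{d\ln d})}.
\]
The upper bound holds for all side lengths. The lower bound needs long
sides: on the hypercube we show that the growth rate for $k=1$ is
$(27/4)^{1/3}=1.8898\ldots$. These results are asymptotic in $d$ and do
not improve the constant of \cite{LLD} for $d=2$.

The main difficulty is the lower bound in the presence of a boundary.
Balls minimize the neighborhood size in the infinite lattice
\cite{WangWang1977}, but the example above shows that this is of no
direct use on a finite grid. We give the vertices weights that decay
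outside a large Euclidean ball. The logarithm of the weight is nearly
linear along most coordinate lines, and a linear tilt can only increase
the relevant minimum entropy. This increase pays for the lost weight.

Several ingredients have known sources. The random covering in
Section~\ref{sec:upper} is the standard passage from fractional to
integral covers \cite{Lovasz1975}. The convolution identity used there
is an integer form of the one behind successive refinement of Laplacian
sources \cite{EquitzCover1991}. Lemma~\ref{lem:exact} is a discrete,
asymmetric analogue of the minimum-entropy property of Laplace noise in
differential privacy \cite{WangEtAl2014}. We prove what we need of all
three.

Section~\ref{sec:model} fixes the notation. Section~\ref{sec:upper}
gives the strategy, and Section~\ref{sec:lower} proves the matching
lower bound. Section~\ref{sec:cube} treats the hypercube, and
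Section~\ref{sec:conclusion} lists open problems.

\section{Model and Definitions}\label{sec:model}

A \emph{$d$-dimensional product grid} is a graph
$G=G_1\square\cdots\square G_d$ in which every factor is a finite path
or cycle. Its \emph{side lengths} are the numbers of vertices of the
factors. For a set $A$ of vertices, $\Gamma^j(A)$ is the set of vertices
at distance at most $j$ from $A$.

Fix an integer speed $k\geq1$. In round $i$ the target traverses at most
$k$ edges. The searcher then chooses a set $T_i\subseteq V(G)$, using the
earlier answers, and receives $y_i=1$ if the target is in $T_i$ and
$y_i=0$ otherwise. The candidate sets are
\[
 D_0=V(G),\qquad
 D_i=\begin{cases}
 \Gamma^k(D_{i-1})\cap T_i,&y_i=1,\\
 \Gamma^k(D_{i-1})\setminus T_i,&y_i=0.
 \end{cases}
\]
An answer is \emph{feasible} if it leaves a nonempty candidate set.

\begin{definition}[Optimal accuracy]
The number $s_k^*(G)$ is the least $s$ for which some deterministic
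adaptive strategy stops, on every feasible answer sequence, at a finite
time $\tau$ with $|D_\tau|\leq s$.
\end{definition}

\begin{remark}[Terminal timing]
For $k=1$ this is the parameter of \cite{LLD}. The papers
\cite{AydinianEtAl2018,LebedevDeppe} count $\Gamma^k(D_\tau)$ instead.
Since $|D|\leq|\Gamma^k(D)|\leq(2d+1)^k|D|$, our theorems hold for both
conventions.
\end{remark}

All constants $c_0,c_1,\ldots$ and all constants in $O(\cdot)$ depend
only on $k$. Entropy is denoted by $H$ and uses natural logarithms. For
$a>0$ let
\[
 Z(a)=\sum_{x\in\Z}e^{-a|x|}=\coth(a/2),\qquad
 p_a(x)=\frac{e^{-a|x|}}{Z(a)}\quad(x\in\Z).
\]
With $m=(\ln2)/k$, put
\[
 \mu=-(\ln Z)'(m)=\frac1{\sinh m},\qquad
 h=H(p_m)=\ln Z(m)+m\mu .
\]
Thus $\gamma_k=e^h$ in \eqref{eq:gamma}. For $k=1$ we have $Z(m)=3$ and
$\mu=4/3$.

For real $R\geq0$ let $B(R)=\{x\in\Z^d:\|x\|_1\leq R\}$. Summing
$e^{-a\|x\|_1}$ over this ball gives
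\begin{equation}\label{eq:volume}
 |B(R)|\leq Z(a)^de^{aR}\qquad(a>0).
\end{equation}
For every vertex $v$ of a product grid there is a map
$\pi_v:\Z^d\to V(G)$ that does not increase distances and maps $B(R)$
onto the ball of radius $R$ around $v$. To obtain it, add $v$, reduce
each cyclic coordinate modulo its side length, and replace each path
coordinate by the nearest admissible value. Hence \eqref{eq:volume} also
bounds the balls of $G$.

\section{Reduction to a Small Ball}\label{sec:upper}

The strategy works in phases. Each phase starts and ends with the
candidate set inside a known ball.

\subsection{One phase of the search}

\begin{lemma}[Halving a list]\label{lem:halving}
Suppose that $D_i\subseteq A_1\cup\cdots\cup A_L$, and let
$u=\lceil\log_2L\rceil$. With $u$ queries the searcher can find an index
$j$ such that $D_{i+u}\subseteq\Gamma^{ku}(A_j)$.
\end{lemma}
\begin{proof}
After the movement, the sets $\Gamma^k(A_j)$ cover all candidates. Query
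the union of $\lceil L/2\rceil$ of them. After either answer, at most
$\lceil L/2\rceil$ of these sets cover $D_{i+1}$. Repeat with the shorter
list.
\end{proof}

\begin{proposition}[Reduction of the radius]\label{prop:phase}
Let $G$ be a product grid of dimension $d\geq2$, and let
$0<\delta\leq2/3$. If the candidate set lies in a ball of radius $R$,
then finitely many queries confine it to a ball of radius at most
$R^*+O(\ln(R+d))$, where
\[
 R^*=(1-\delta)R+\frac dm\ln\frac{Z((1-\delta)m)}{Z(m)}.
\]
\end{proposition}
\begin{proof}
Put $m'=(1-\delta)m$ and $\alpha=(\cosh m'-1)/(\cosh m-1)\in(0,1)$. The
Fourier transform of $p_a$ is
$\widehat p_a(\xi)=(\cosh a-1)/(\cosh a-\cos\xi)$, and therefore
\[
 \widehat p_{m'}=\widehat p_m\cdot
 \bigl(\alpha+(1-\alpha)\widehat p_{m'}\bigr).
\]
So $p_{m'}$ is the convolution of $p_m$ with a probability distribution
on $\Z$. Let $\nu$ be the product of $d$ copies of that distribution.
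For every $x\in B(R)$,
\begin{equation}\label{eq:convolution}
 \sum_{z\in\Z^d}\nu(z)e^{-m\|x-z\|_1}
 =\Bigl(\frac{Z(m)}{Z(m')}\Bigr)^de^{-m'\|x\|_1}\geq e^{-mR^*}.
\end{equation}

Let $L=\lceil R^*+k\rceil=O(R+d)$. Since $e^{mk}=2$, the terms with
$\|x-z\|_1\geq L$ contribute at most $e^{-mR^*}/2$ to
\eqref{eq:convolution}. Hence some $r\in\{0,\ldots,L-1\}$ satisfies
\[
 \nu\{z:\|x-z\|_1=r\}\geq q_r:=\frac{e^{-m(R^*-r)}}{2L}.
\]
Let $E_r$ be the set of all $x\in B(R)$ satisfying this inequality. The
sets $E_0,\ldots,E_{L-1}$ cover $B(R)$, and $q_r\leq1$ for each $r$.

Put $\Lambda=1+\ln|B(R)|\leq1+d\ln(2R+1)$. Choose
$\lceil\Lambda/q_r\rceil$ centers independently according to $\nu$. The
probability that the balls of radius $r$ around them miss some point of
$E_r$ is at most $|B(R)|e^{-\Lambda}<1$. Thus $E_r$ can be covered by at
most $2\Lambda/q_r$ balls of radius $r$.

Transfer these covers to $G$ by $\pi_v$, where $v$ is the center of the
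given ball. Apply Lemma~\ref{lem:halving} first to the sets
$\pi_v(E_r)$. Then apply it to the balls covering the selected set, each
enlarged by $k\lceil\log_2L\rceil$. Since
$k\log_2(1/q_r)=R^*-r+k\log_2(2L)$, the resulting ball has radius at most
\[
 r+k\lceil\log_2L\rceil+k\lceil\log_2(2\Lambda/q_r)\rceil
 \leq R^*+k(2\log_2L+\log_2\Lambda+4).
\]
This is $R^*+O(\ln(R+d))$.
\end{proof}

\subsection{Repeating the phase}

\begin{theorem}[Upper bound for all side lengths]\label{thm:upper}
For fixed $k\geq1$, every product grid $G$ of dimension $d\geq2$
satisfies
\[
 \boxed{\ln s_k^*(G)\leq dh+O(\sqrt{d\ln d}).}
\]
\end{theorem}
\begin{proof}
Take $\delta=\sqrt{(\ln d)/d}<2/3$. Suppose that the candidates lie in a
ball of radius $R=\mu d+y$ with $y\geq0$. Initially this holds for some
finite $y$. Taylor's formula gives
\[
 R^*=(1-\delta)R+\delta\mu d+O(\delta^2d)=\mu d+(1-\delta)y+O(\ln d).
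\]
By Proposition~\ref{prop:phase}, after one phase we may replace $y$ by
$(1-\delta)y+c_1\ln d+c_1\ln(1+y)$. The inequality $\ln u\leq u$ yields
\[
 c_1\ln(1+y)\leq\tfrac\delta2(1+y)+c_1\ln(2c_1/\delta).
\]
We may therefore replace $y$ by $(1-\delta/2)y+c_2\ln d$. This iteration
converges to $2c_2\sqrt{d\ln d}$, so after finitely many phases
$y\leq3c_2\sqrt{d\ln d}$. We then stop. By \eqref{eq:volume} with $a=m$,
at most $e^{dh+my}$ candidates remain.
\end{proof}

\section{A Matching Lower Bound on Finite Grids}\label{sec:lower}

We construct a weight on the vertices such that every slowly expanding
set has large weight. The adversary then keeps a related quantity large
forever.

\subsection{Two entropy estimates on a line}

For $a>0$, the geometric distribution $(1-e^{-a})e^{-aj}$ on
$j=0,1,\ldots$ has entropy
\[
 g(a)=-\ln(1-e^{-a})+\frac a{e^a-1}.
\]
We have $g(a)\to\infty$ as $a\to0$, and
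\begin{equation}\label{eq:g}
 g'(a)=-\frac a{4\sinh^2(a/2)}<0,\qquad
 g''(a)=\frac{a\coth(a/2)-1}{4\sinh^2(a/2)}>0.
\end{equation}

Let $U_1,U_2$ be independent geometric variables with parameters $a,b$,
and let $\lambda$ be the law of $U_1-U_2$. Then
$\lambda(j)=\lambda(0)e^{-aj}$ and $\lambda(-j)=\lambda(0)e^{-bj}$ for
$j\geq0$. The variable $\min\{U_1,U_2\}$ is geometric with parameter
$a+b$ and is independent of $U_1-U_2$. The minimum and the difference
together determine $(U_1,U_2)$, so
\[
 H(\lambda)=F(a,b):=g(a)+g(b)-g(a+b).
\]
In particular, $h=F(m,m)$.

\begin{lemma}\label{lem:exact}
Let $a,b>0$. If a probability distribution $p$ on $\Z$ satisfies
$p(x+1)\geq e^{-a}p(x)$ and $p(x-1)\geq e^{-b}p(x)$ for all $x$, then
$H(p)\geq F(a,b)$.
\end{lemma}
\begin{proof}
Let $q$ be a distribution on $\{0,1,\ldots\}$ with
$q(j+1)\geq e^{-a}q(j)$ for all $j$, and set $q(-1)=0$. Then $q$ is a
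mixture of translates of the geometric distribution, with coefficients
$(q(j)-e^{-a}q(j-1))/(1-e^{-a})$. Concavity of entropy gives
$H(q)\geq g(a)$.

Put $u_x=\sum_{y>x}p(y)$. We apply this observation to the conditional
laws on $\{y>x\}$ and, after reflection, on $\{y\leq x\}$. It gives
$H(p)\geq\varphi(u_x)$ for every $x$, where
\[
 \varphi(u)=-u\ln u-(1-u)\ln(1-u)+ug(a)+(1-u)g(b).
\]
Let $u^*=\sum_{j>0}\lambda(j)$. If $\lambda$ is cut on either side of
$0$, both conditional laws are geometric. Hence
$\varphi(u^*)=\varphi(u^*+\lambda(0))=F(a,b)$. Since $\varphi$ is
concave, it suffices to find $x$ with $u_x\in[u^*,u^*+\lambda(0)]$.

The sequence $u_x$ decreases from $1$ to $0$. If it jumped over this
interval, some $x$ would have $p(x)>\lambda(0)$. The hypothesis would
then give $p(x+j)>\lambda(j)$ for all $j\in\Z$, which is impossible.
\end{proof}

The next lemma allows a finite interval and a linear tilt $\theta$. The
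gain from the tilt will be essential.

\begin{lemma}\label{lem:robust}
There is a constant $c_0\in(0,1]$ with the following property. Let $p$
be a positive probability distribution on a finite interval of integers,
and let $\varepsilon$ be the probability of the set of its endpoints.
Suppose that $\theta\in\mathbb R$ and $\eta\geq0$ satisfy
\[
 |\ln p(x)-\ln p(x+1)-\theta|\leq m+\eta
\]
whenever $x$ and $x+1$ lie in the interval. Then, for every $N\geq3$,
\[
 H(p)\geq h+c_0\min\{\theta^2,1\}-O(\eta+\varepsilon\ln N+1/N).
\]
\end{lemma}
\begin{proof}
Choose $b_0\in(0,m)$ with $g(b_0)\geq h+1$. By \eqref{eq:g}, we can
choose $c_0\in(0,1]$ with $g''\geq c_0$ on $[b_0,2m+2]$. The assertion
is trivial for $\eta>1$, so assume $\eta\leq1$. By reflection, assume
$\theta\geq0$. Put
\[
 a=m+\eta+\theta,\qquad b=\max\{m+\eta-\theta,\,b_0\}.
\]
If $b=b_0$, then $F(a,b)\geq g(b_0)\geq h+1$. Otherwise
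$a,b\in[b_0,2m+2]$ and $a+b=2(m+\eta)$, so
$F(a,b)\geq2g(m+\eta)+c_0\theta^2-g(2m)$. In both cases,
\begin{equation}\label{eq:tilt}
 F(a,b)\geq h+c_0\min\{\theta^2,1\}-O(\eta).
\end{equation}

Extend $p$ beyond its endpoints, multiplying by $e^{-a}$ at each step to
the right and by $e^{-b}$ at each step to the left. The two tails have
masses $u_+,u_-\leq\varepsilon/b_0$. Let $u=u_++u_-$. The normalized
extension $\widetilde p$ satisfies the hypothesis of
Lemma~\ref{lem:exact}. Therefore
\[
 F(a,b)\leq(1+u)H(\widetilde p)
 =H(p)+u_+\Bigl(g(a)+\ln\frac1{u_+}\Bigr)
 +u_-\Bigl(g(b)+\ln\frac1{u_-}\Bigr)+(1+u)\ln(1+u).
\]
We have $g(a),g(b)\leq g(b_0)$, and $z\ln(1/z)\leq z\ln N+1/N$ for all
$z>0$. So the right side is at most $H(p)+O(\varepsilon\ln N+1/N)$.
Combining this with \eqref{eq:tilt} proves the lemma.
\end{proof}

\subsection{A weight that decays before the boundary}

In this subsection and the next, $N\geq N_0$ is an integer, where $N_0$
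is a sufficiently large constant depending on $k$. Put
\[
 I=\{x\in\Z:|x|<N^2/2\},\qquad R_0=N^2/4,\qquad
 M=8\ln N,\qquad\kappa=8M^2/c_0 .
\]
Note that $|I|\leq N^2$. For $1\leq t\leq N$ and $x\in\mathbb R^t$,
define
\[
 \rho(x)=\frac\kappa2\bigl(\max\{\|x\|_2-R_0,0\}\bigr)^2.
\]
We regard $I^t$ as a rectangular grid. For $S\subseteq I^t$, let
$\partial S$ be the set of points of $S$ that have a neighbor in
$I^t\setminus S$. Thus lying on the boundary of the grid does not by
itself put a point in $\partial S$.

\begin{proposition}[Weighted entropy inequality]\label{prop:entropy}
Let $1\leq t\leq N$ and $\varnothing\neq S\subseteq I^t$. Let
$f:S\to\mathbb R$ satisfy $|f(x)-f(y)|\leq m+N^{-1/2}$ for adjacent
$x,y\in S$. If $X$ has the law $p$ proportional to $e^{-f-\rho}$ on $S$,
then
\[
 H(X)-\E\rho(X)\geq th-O(\sqrt N\ln^2N)-N^6\Pr(X\in\partial S).
\]
\end{proposition}
\begin{proof}
Write $\theta=\nabla\rho$. This function is continuous, vanishes for
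$\|x\|_2\leq R_0$, and otherwise equals
$\kappa(\|x\|_2-R_0)x/\|x\|_2$. In particular,
$\|\theta\|_2^2=2\kappa\rho$.

Call $x\in I^t$ \emph{steep} if it has a neighbor $x'\in I^t$ with
$\rho(x')\leq\rho(x)-M$. A point of $S$ is \emph{bad} if it is steep or
lies in $\partial S$, and \emph{good} otherwise. Let $\beta$ be the
probability that $X$ is bad.

\smallskip
\noindent\textbf{Step 1: The probability of a bad point.}
If $x\in S\setminus\partial S$ is steep, then $x'\in S$ and
$p(x)\leq e^{m+1-M}p(x')$. Each point has at most $2N$ neighbors. These
points $x$ therefore have total probability at most
$2e^{m+1}N^{-7}\leq N^{-6}$, and
\begin{equation}\label{eq:bad}
 \beta\leq N^{-6}+\Pr(X\in\partial S).
\end{equation}

\smallskip
\noindent\textbf{Step 2: The tilt pays for the weight.}
We claim that every good point $x$ satisfies
\begin{equation}\label{eq:good}
 \|x\|_2\leq R_0+\sqrt N,\qquad
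 \rho(x)\leq2\kappa+c_0\sum_{i=1}^t\min\{\theta_i(x)^2,1\}.
\end{equation}
This is immediate if $\|x\|_2<R_0+2$. Otherwise choose $i$ with $|x_i|$
maximal. Then $|x_i|\geq R_0/\sqrt N\geq2$, and $|\theta_i(x)|$ is also
maximal. Obtain $x'$ by moving $x_i$ one unit towards $0$. Every $y$ on
the real segment from $x$ to $x'$ satisfies
\[
 \|y\|_2-R_0\geq\tfrac12(\|x\|_2-R_0),\qquad
 |y_i|\geq\tfrac12|x_i|,\qquad\|y\|_2\leq\|x\|_2 .
\]
Hence $\rho(x)-\rho(x')\geq|\theta_i(x)|/4$. As $x$ is not steep,
$|\theta_j(x)|\leq4M$ for all $j$. It follows that
\[
 \|x\|_2-R_0=\frac{\|\theta(x)\|_2}\kappa\leq\sqrt N,\qquad
 \rho(x)=\frac{\|\theta(x)\|_2^2}{2\kappa}
 \leq\frac{16M^2}{2\kappa}\sum_j\min\{\theta_j(x)^2,1\}.
\]
This proves \eqref{eq:good}. Since $R_0+\sqrt N+1<N^2/2$, all $2t$
lattice neighbors of a good point lie in $I^t$, and hence in $S$.

\smallskip
\noindent\textbf{Step 3: The total curvature is small.}
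Put $\ell=\lceil\sqrt N\rceil$, and let $e_i$ be the $i$th unit vector.
For $\|y\|_2>R_0$ we have
\[
 \partial_i\theta_i(y)
 =\kappa\Bigl(1-\frac{R_0}{\|y\|_2}+\frac{R_0y_i^2}{\|y\|_2^3}\Bigr),
\]
and for $\|y\|_2<R_0$ this derivative is zero. Let $x$ be good, and let
$y=x+se_i$ with real $|s|\leq\ell$. Then $\|y\|_2-R_0\leq2\ell$ and
$y_i^2\leq2x_i^2+2\ell^2$. Except at the at most two values of $s$ with
$\|y\|_2=R_0$, we obtain
\[
 0\leq\partial_i\theta_i(y)
 \leq\kappa\Bigl(\frac{2\ell}{R_0}+\frac{2\ell^2+2x_i^2}{R_0^2}\Bigr)
 \leq\kappa_i(x):=\kappa\Bigl(\frac1N+\frac{2x_i^2}{R_0^2}\Bigr).
\]
Integration and \eqref{eq:good} give
\begin{equation}\label{eq:curvature}
 |\theta_i(x+se_i)-\theta_i(x)|\leq\ell\kappa_i(x)\quad(|s|\leq\ell),
 \qquad\sum_{i=1}^t\kappa_i(x)\leq4\kappa .
\end{equation}
The last bound has no factor $t$. This is the reason for using a
Euclidean ball.

\smallskip
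\noindent\textbf{Step 4: Cutting the lines into short segments.}
By averaging, there is a residue $\omega$ modulo $\ell$ such that
\[
 \sum_{i=1}^t\Pr(X_i\equiv\omega\text{ or }X_i\equiv\omega+1)
 \leq\frac{2t}\ell\leq2\sqrt N .
\]
For each $i$, consider the graph on $S$ whose edges are the pairs
$\{x,x+e_i\}\subseteq S$ with $x_i\not\equiv\omega$. Call its components
\emph{$i$-segments}. Each has at most $\ell$ points.

For $x\in S$, condition $p$ on the $i$-segment containing $x$. Let
$H_i(x)$ be the entropy of this conditional law, and let
$\varepsilon_i(x)$ be the probability it gives to the endpoints. Then
$\E\varepsilon_i(X)$ is the probability that $X$ is an endpoint of its
$i$-segment. By Step~2, a good point $x$ is such an endpoint only if
$x_i\equiv\omega$ or $x_i\equiv\omega+1$. Therefore
\begin{equation}\label{eq:ends}
 \sum_i\E\varepsilon_i(X)\leq2\sqrt N+N\beta .
\end{equation}
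The $i$-segment of $X$ determines all $X_j$ with $j\neq i$. By the chain
rule, and because conditioning does not increase entropy,
\begin{equation}\label{eq:chain}
 H(X)\geq\sum_iH\bigl(X_i\mid(X_j)_{j\neq i}\bigr)\geq\sum_i\E H_i(X).
\end{equation}

\smallskip
\noindent\textbf{Step 5: Summing over the directions.}
Let $x$ be good, and let $y$ and $y+e_i$ lie in its $i$-segment. By
\eqref{eq:curvature} and the hypothesis on $f$,
\[
 |\ln p(y)-\ln p(y+e_i)-\theta_i(x)|\leq m+N^{-1/2}+\ell\kappa_i(x).
\]
Apply Lemma~\ref{lem:robust} with tilt $\theta_i(x)$ and
$\eta=N^{-1/2}+\ell\kappa_i(x)$. These $t$ values of $\eta$ sum to at
most $\sqrt N+4\ell\kappa=O(\sqrt N\ln^2N)$. Summing over $i$ and using
\eqref{eq:good}, we find
\[
 \sum_iH_i(x)-\rho(x)
 \geq th-O(\sqrt N\ln^2N)-O(\ln N)\sum_i\varepsilon_i(x).
\]
For a bad point $x$, the left side is at least
$-\rho(x)\geq-\kappa N^5/8\geq th-N^6/2$. Take expectations and use
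\eqref{eq:ends} and \eqref{eq:chain}. This gives
\[
 H(X)-\E\rho(X)\geq th-O(\sqrt N\ln^2N)
 -\bigl(N^6/2+O(N\ln N)\bigr)\beta .
\]
The coefficient of $\beta$ is at most $N^6$ in absolute value, so
\eqref{eq:bad} completes the proof.
\end{proof}

\subsection{Sets that expand slowly}\label{sec:slow}

Let $d\geq N$ and $W=I^d$. Distances and neighborhoods in this
subsection are taken in the rectangular grid $W$. Divide the coordinates
into $J=\lceil d/N\rceil\leq2d/N$ nonempty groups of size at most $N$,
and write $x=(x^{(1)},\ldots,x^{(J)})$ accordingly. Define
\[
 \Phi(x)=\sum_{j=1}^J\rho(x^{(j)}),\qquad
 w(A)=\sum_{x\in A}e^{-\Phi(x)},\qquad
 K=\lceil6\sqrt N\ln N\rceil .
\]
Since $\Phi\geq0$, we have $w(A)\leq|A|$.

\begin{proposition}[Weighted isoperimetric inequality]\label{prop:iso}
There is a constant $c_3$ with the following property. If
$\varnothing\neq A\subseteq W$ and $w(\Gamma^{kj}(A))\leq2^jw(A)$ for
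all $j=0,\ldots,K$, then
\[
 w(A)\geq\Theta:=\exp\Bigl(dh-c_3\frac{d\ln^2N}{\sqrt N}\Bigr).
\]
\end{proposition}
\begin{proof}
Let $S=\Gamma^{kK}(A)$ and $f(x)=(m+N^{-1/2})\operatorname{dist}(x,A)$.
Let $X$ have the law $e^{-f-\Phi}/\Omega$ on $S$, where
$\Omega\geq w(A)$ is the normalizing constant.

For $0\leq r\leq kK$, the points at distance exactly $r$ from $A$ have
weight at most $2^{\lceil r/k\rceil}w(A)\leq2e^{mr}w(A)$. They contribute
at most $2e^{-r/\sqrt N}w(A)$ to $\Omega$. Consequently,
\begin{equation}\label{eq:layer}
 \Omega\leq2(kK+1)w(A),\qquad
 \Pr(\operatorname{dist}(X,A)=kK)\leq2N^{-6}.
\end{equation}
Since $f=O(K)$ on $S$, it follows that
\begin{equation}\label{eq:entropy-upper}
 H(X)-\E\Phi(X)=\ln\Omega+\E f(X)\leq\ln w(A)+O(K).
\end{equation}

Now condition on all coordinates outside group $j$. The conditional law
of $X^{(j)}$ has the form required in Proposition~\ref{prop:entropy},
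with a section $S'$ of $S$ as its support. A point of $\partial S'$ has
a neighbor in $W\setminus S$, so its distance from $A$ is exactly $kK$.
By the chain rule, $H(X)$ is at least the sum over $j$ of the
conditional entropies of $X^{(j)}$ given the other groups. Apply
Proposition~\ref{prop:entropy}, average over the conditioning, and use
\eqref{eq:layer}. We obtain
\[
 H(X)-\E\Phi(X)\geq dh-J\bigl(O(\sqrt N\ln^2N)+2\bigr).
\]
Compare this with \eqref{eq:entropy-upper}. Since $J\leq2d/N$ and
$K=O(d\ln N/\sqrt N)$, the assertion follows.
\end{proof}

\subsection{The theorem and complete proof}

\begin{theorem}[Lower bound]\label{thm:lower}
Fix $k\geq1$. Let $G$ be a product grid of dimension $d\geq2$ whose side
lengths are all at least $n\geq4$, and put
$N=\min\{d,\lfloor\sqrt n\rfloor\}$. Then
\[
 \boxed{\ln s_k^*(G)\geq dh-O\Bigl(\frac{d\ln^2N}{\sqrt N}\Bigr).}
\]
\end{theorem}
\begin{proof}
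For $2\leq N<N_0$ the assertion is trivial with a large enough implied
constant. Assume $N\geq N_0$.

\smallskip
\noindent\textbf{Step 1: Restricting the target.}
Since $|I|\leq n$, the graph $G$ contains the grid $W$ of
Section~\ref{sec:slow} as a subgraph. We consider only trajectories in
$W$, and take all neighborhoods in $W$. Let $A_0=W$, and let $A_i$ be
the candidate set after $i$ answers for these trajectories. Then
$A_i\subseteq D_i$. For $A\subseteq W$ define
\[
 \Psi(A)=\max_{0\leq j\leq K}2^{-j}w(\Gamma^{kj}(A)).
\]
This function satisfies $\Psi(A\cup A')\leq\Psi(A)+\Psi(A')$.

\smallskip
\noindent\textbf{Step 2: Choosing the answers.}
We show that, against any strategy, the answers can be chosen so that
$\Psi(A_i)\geq\Theta/2$ for all $i$. The set $W$ satisfies the
hypothesis of Proposition~\ref{prop:iso}, so $\Psi(A_0)\geq\Theta$.

Suppose that $\Psi(A_i)\geq\Theta/2$. If the maximum defining
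$\Psi(A_i)$ is attained at some $j\geq1$, then
\[
 \Psi(\Gamma^k(A_i))\geq2^{-(j-1)}w(\Gamma^{kj}(A_i))
 =2\Psi(A_i)\geq\Theta .
\]
Otherwise it is attained at $j=0$. Then Proposition~\ref{prop:iso}
applies to $A_i$, and again $\Psi(\Gamma^k(A_i))\geq w(A_i)\geq\Theta$.

The next query splits $\Gamma^k(A_i)$ into two parts. By subadditivity,
one of them has $\Psi\geq\Theta/2$. We give the corresponding answer. It
is feasible because this part is nonempty.

\smallskip
\noindent\textbf{Step 3: Accuracy at termination.}
At every time $i$ we have
\[
 \Theta/2\leq\Psi(A_i)\leq|\Gamma^{kK}(A_i)|\leq|D_i|\,|B(kK)|.
\]
Inequality \eqref{eq:volume} with $a=\ln N$ gives
\[
 \ln|B(kK)|\leq d\ln\frac{N+1}{N-1}+kK\ln N
 =O\Bigl(\frac{d\ln^2N}{\sqrt N}\Bigr).
\]
Thus $\ln|D_i|\geq dh-O(d\ln^2N/\sqrt N)$, whenever the searcher stops.
\end{proof}

\begin{corollary}[The growth rate]\label{cor:rate}
Fix $k\geq1$. Uniformly over $d$-dimensional product grids $G$ with all
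side lengths at least $n$, we have $s_k^*(G)^{1/d}\to\gamma_k$ as
$\min\{d,n\}\to\infty$. If $d\geq2$ and $n\geq d^2$, then
\[
 \ln s_k^*(G)=d\ln\gamma_k+O(\sqrt d\ln^2d).
\]
\end{corollary}
\begin{proof}
Combine Theorems~\ref{thm:upper} and~\ref{thm:lower}. In the first case
$N\to\infty$, and in the second $N=d$.
\end{proof}

\section{Search on the Hypercube}\label{sec:cube}

The strategy of Section~\ref{sec:upper} also gives the correct growth
rate when all sides have length two. Let $Q_d$ be the product of $d$
copies of $P_2$, and put $b_r=\sum_{j\leq r}\binom dj$. We use Harper's
theorem \cite{Harper1966}: if $A\subseteq V(Q_d)$ and $|A|\geq b_r$ with
$0\leq r<d$, then $|\Gamma(A)|\geq b_{r+1}$.

\begin{theorem}[Accuracy on the hypercube]\label{thm:cube}
For $d\geq2$,
\[
 \ln s_1^*(Q_d)=\frac d3\ln\frac{27}4+O(\sqrt{d\ln d}).
\]
\end{theorem}
\begin{proof}
Let $r=\lfloor(d-2)/3\rfloor$. For $j\leq r$ we have
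$\binom d{j+1}\geq2\binom dj$, so $b_{r+1}\geq2b_r$. By Harper's
theorem, answering with the larger part keeps $|D_i|\geq b_r$ for all
$i$. Stirling's formula gives $\ln b_r\geq\frac d3\ln\frac{27}4-O(\ln d)$.

For the upper bound, repeat Section~\ref{sec:upper} with $\Z/2\Z$ in
place of $\Z$ and Hamming weight in place of $\|\cdot\|_1$. Now
$Z(a)=1+e^{-a}$, and $p_a$ is the Bernoulli distribution with parameter
$u_a=1/(1+e^a)$. For $0<m'<m$, the distribution $p_{m'}$ is the
convolution of $p_m$ with the Bernoulli distribution with parameter
$(u_{m'}-u_m)/(1-2u_m)$. Hence \eqref{eq:volume} and
\eqref{eq:convolution} hold, and the rest of the proofs of
Proposition~\ref{prop:phase} and Theorem~\ref{thm:upper} is unchanged.
For $m=\ln2$ we get $\mu=-(\ln Z)'(m)=1/3$ and
$\ln Z(m)+m\mu=\frac13\ln\frac{27}4$.
\end{proof}

\section{Conclusion and Open Problems}\label{sec:conclusion}

On high-dimensional grids with long sides, the optimal accuracy for a
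target of fixed integer speed $k$ grows at the rate $\gamma_k=e^{H(p_m)}$,
where $p_m(x)$ is proportional to $2^{-|x|/k}$. When all sides have
length at least $d^2$, replacing cycles by paths changes the accuracy by
a factor of at most $e^{O(\sqrt d\ln^2d)}$. We do not know whether this
factor is in fact bounded independently of $d$.

The order of the second term in $\ln s_k^*(G)$ remains open, even for
tori and for the hypercube. So does the growth rate for a fixed side
length $n\geq3$. Theorem~\ref{thm:cube} settles $n=2$ at unit speed, and
Corollary~\ref{cor:rate} settles the limit $n\to\infty$.

\begin{thebibliography}{99}

\bibitem{Katona1973}
G.~O.~H. Katona, Combinatorial search problems, in: A Survey of
Combinatorial Theory, North-Holland, 1973, pp.~285--308.

\bibitem{Aigner1988}
M.~Aigner, Combinatorial Search, Wiley--Teubner, 1988.

\bibitem{Koopman1946}
B.~O. Koopman, Search and Screening, Operations Evaluation Group Report
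56, 1946.

\bibitem{AydinianEtAl2018}
H.~Aydinian, F.~Cicalese, C.~Deppe, V.~Lebedev, A combinatorial model of
two-sided search, Internat. J. Found. Comput. Sci. 29 (2018) 481--504.

\bibitem{LebedevDeppe}
A.~Lebedev, C.~Deppe, Non-adaptive and adaptive two-sided search with
fast objects, arXiv:2102.01188.

\bibitem{LLD}
A.~Lebedev, V.~Lebedev, C.~Deppe, Two-dimensional search for a moving
target on rectangular and cylindrical grids, arXiv:2611.01281 (2026).

\bibitem{WangWang1977}
D.-L. Wang, P.~Wang, Discrete isoperimetric problems, SIAM J. Appl.
Math. 32 (1977) 860--870.

\bibitem{Lovasz1975}
L.~Lov\'asz, On the ratio of optimal integral and fractional covers,
Discrete Math. 13 (1975) 383--390.

\bibitem{EquitzCover1991}
W.~H.~R. Equitz, T.~M. Cover, Successive refinement of information, IEEE
Trans. Inform. Theory 37 (1991) 269--275.

\bibitem{WangEtAl2014}
Y.~Wang, Z.~Huang, S.~Mitra, G.~E. Dullerud, Entropy-minimizing
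mechanism for differential privacy of discrete-time linear feedback
systems, in: Proc. 53rd IEEE Conference on Decision and Control, 2014,
pp.~2130--2135.

\bibitem{Harper1966}
L.~H. Harper, Optimal numberings and isoperimetric problems on graphs,
J. Combin. Theory 1 (1966) 385--393.

\end{thebibliography}
\end{document}
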